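# Exact Variable Selection beyond the Strong $L_1$ Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_1$ penalty recovers every coefficient vector from noiseless responses up to a certain sparsity, called the strong threshold of the design. Nonconvex penalties can do better when they are minimized globally, but it has been an open question whether any polynomial-time method has a larger strong threshold for Gaussian designs. We show that one does. Let the $n\times p$ design have independent standard normal entries, with $n/p\to\delta\in(0,1)$, and let $k_1$ be its exact strong threshold. With high probability, our procedure recovers all vectors with at most $k_1+\epsilon p$ nonzero coefficients, where $\epsilon>0$ is a small constant depending only on $\delta$. The recovery is stable under noise and approximate sparsity. The procedure takes one difference convex step for a combination of the $L_0$ and $L_1$ penalties from each of a bounded number of starting points, which are found by eigenvector calculations. The same step started from the $L_1$ solution gives no gain. The proof rests on new properties of the null vectors on which the $L_1$ penalty nearly fails. For $\delta$ close to one, a second procedure recovers from noiseless responses all vectors with $0.26p$ nonzero coefficients, whereas $k_1\le 0.24n$.

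**Key Words:** Compressed sensing, difference convex algorithm, neighborliness, null space property, robust regression, variable selection.

## 1 Introduction

In the linear model $y=Xw+e$ with $n$ observations and $p>n$ predictors, the coefficient vector $w$ can be identified only under an assumption such as sparsity. The $L_0$ penalty expresses this assumption directly but leads to a combinatorial problem. The $L_1$ penalty (Tibshirani, 1996) is its usual convex substitute. Liu and Wu (2007) combined the two penalties, minimized the result by mixed integer programming, and observed better variable selection than with the $L_1$ penalty. Since global minimization is slow for large problems, they suggested the difference convex algorithm (DCA) as an alternative. Their work raises a basic question: can the advantage over the $L_1$ penalty be guaranteed for every sparse coefficient vector at a polynomial cost?

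The question has a precise form for Gaussian designs with $n$ proportional to $p$ and no noise. In this setting, $L_1$ minimization recovers vectors whose sparsity is proportional to $p$ (Candès and Tao, 2005). Donoho (2006) and Donoho and Tanner (2009) distinguished two thresholds. Below the *weak* threshold, a vector chosen independently of $X$ is recovered with high probability. Below the smaller *strong* threshold, a single draw of $X$ recovers all sparse vectors. The strong threshold is the relevant one when $w$ may depend on the design, as with adversarial outliers.

Several methods improve on the weak threshold. Reweighted $L_1$ minimization (Candès et al., 2008) provably does so for certain distributions of the nonzero coefficients (Khajehnejad et al., 2010). Message passing with nonconvex shrinkage also does so for signals independent of the design (Donoho et al., 2013). Less is known about the strong threshold. Global minimizers of concave penalties do at least as well as the $L_1$ penalty (Gribonval and Nielsen, 2007), and Stojnic (2013) studied their thresholds for the $L_q$ penalties, but these results provide no efficient algorithm. Yin and Xin (2016) showed that a class of iterative methods preserves the uniform guarantee of the $L_1$ penalty. Khajehnejad et al. (2010) stated that it was unknown whether any polynomial-time algorithm has a larger strong threshold. To our knowledge, the question has remained open.

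In this paper, we answer it for every limit $\delta\in(0,1)$ of $n/p$. We compare our procedure with the exact strong threshold of the realized design, so the gain cannot be explained by slack in the Donoho–Tanner bound. The proof does not require the value of this threshold. We show instead that every null vector on which the $L_1$ penalty nearly fails has many small nonzero coordinates and few very large ones. These two properties make the error of the $L_1$ solution visible to a linear statistic or to one of a bounded number of eigenvectors. A bounded search then reaches a point from which one DCA step for the combined penalty is exact.

Section 2 sets up the problem and shows why the usual starting point is inadequate. The new procedure and its properties are presented in Section 3. Section 4 gives an explicit gain for nearly square designs, and Section 5 applies the results to regression with outliers. Section 6 contains some discussion. All lemmas and proofs are in the Appendix.

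## 2 Uniform Recovery

Unless stated otherwise, $X$ is an $n\times p$ matrix with independent $N(0,1)$ entries, and $n/p\to\delta\in(0,1)$. The positive constants $c$ and $C$ depend only on $\delta$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability exponentially small in $p$. The rate may depend on $\delta$ and on the other fixed parameters.

For $h\in\mathbf R^p$, let $h_I$ be $h$ with the coordinates outside $I$ set to zero. Let $h_1^*\ge\cdots\ge h_p^*$ be the ordered values of $|h_j|$, and define

$$\sigma_k(h)=\sum_{j>k}h_j^*,\qquad \Phi_k(h)=\|h\|_1-2\sigma_k(h)=\max_{|S|=k}\big(\|h_S\|_1-\|h_{S^c}\|_1\big).$$

Both functions are 1-Lipschitz in the $L_1$ norm. A vector is $k$-sparse if $\sigma_k$ vanishes at it. We write $q=\lfloor 0.3n\rfloor$ throughout.

The $L_1$ procedure solves

$$\min_x \|x\|_1\quad\text{subject to } Xx=y. \tag{1}$$

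Its strong threshold $k_1=k_1(X)$ is the largest $k$ such that every $k$-sparse $w$ is the unique solution of (1) for $y=Xw$. Equivalently, $k_1$ is the largest $k$ such that $\Phi_k(h)<0$ for all nonzero $h\in\ker X$. This is the null space property (see Cohen et al., 2009).

The combined penalty of Liu and Wu (2007), with weight $\gamma$ and knot $\nu$, is

$$(1-\gamma)\sum_{j}\min(|x_j|/\nu,1)+\gamma\|x\|_1 .$$

A DCA step from a point $m$ replaces it by a weighted $L_1$ norm, with weight $\gamma$ where $|m_j|>\nu$ and weight $\gamma+(1-\gamma)/\nu$ where $|m_j|<\nu$. Taking $\nu=m_q^*$ and $\gamma=1/(1+\nu)$ gives

$$\min_x\ \|x\|_1+\|x_{Q^c}\|_1\quad\text{subject to }Xx=y, \tag{2}$$

where $Q$ indexes the $q$ largest values of $|m_j|$. The customary choice of $m$ is the solution of (1). With that choice, no tuning of a single step raises the strong threshold.

**Proposition 1** *Let $X$ be any matrix with $n<p$. There exist a $(k_1+1)$-sparse vector $w$ and a solution $u\ne w$ of (1) for $y=Xw$ such that*
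$$\sum_j a(|u_j|)|u_j|\le\sum_j a(|u_j|)|w_j|$$
*for every nonincreasing function $a\ge 0$.*

For a Gaussian design, almost surely (1) has a unique solution for every $y$. Indeed, a vector in the row space has at most $n$ coordinates equal to $\pm1$, and any $n$ columns are independent. Thus the failure in Proposition 1 cannot be avoided by breaking ties in (1).

## 3 A New Procedure

### 3.1 Geometry of Critical Null Vectors

Call $h\in\ker X$ *$\epsilon$-critical* if $\|h\|_2=\sqrt p$ and $\Phi_{k_1}(h)\ge-\epsilon p$. When the sparsity of $w$ is slightly above $k_1$, a nonzero error of (1) is a multiple of such a vector.

**Theorem 1** *There are constants $C_1$ and $\eta_0>0$, depending only on $\delta$, with the following property. For each $\eta\in(0,\eta_0)$ there is an $\epsilon>0$ such that, w.o.p., every $\epsilon$-critical vector $h$ satisfies:*

*(a) $\eta\le|h_j|\le C_1\eta$ for at least $2\eta p$ indices $j$;*

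*(b) $\|h_I\|_2^2\le C_1\eta^{4/7}p$ for every set $I$ with $\|h_I\|_1\le\eta p$.*

The proof of (a) uses the fact that every slope of $\Phi_k$ has absolute value one. Suppose that we perturb the kernel so that a small coordinate of the maximizer of $\Phi_k$ moves toward zero. The maximizer then gains at least as much as any competitor, and so it remains the maximizer. This forces the distribution of its coordinates to put mass near zero. A similar monotonicity underlies the isolation lemma of Mulmuley et al. (1987). To pass from the maximizer to all near maximizers, we use a tilted form of the Wills functional (Vitale, 1996). In (b), what matters is that the exponent exceeds $1/2$.

### 3.2 The Algorithm

For a symmetric matrix $D$, the eigenvalues and eigenvectors of $D$ *on $\ker X$* are those of the quadratic form $g^TDg$ restricted to $\ker X$. The algorithm has positive parameters $\eta,\epsilon,\omega$ and integer parameters $K,J$. Ties are broken arbitrarily.

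- **Step 1.** Find a solution $u$ of (1) and a dual solution $v$. That is, $v$ lies in the row space of $X$, $\|v\|_\infty\le1$ and $v^Tu=\|u\|_1$. Let $N$ index the $n+\lceil\eta p/8\rceil$ largest values of $|v_j|$. Put $s=\sigma_q(u)/p$ and
$$\mathcal F=\{x: Xx=y,\ \|x\|_1\le\|u\|_1+\sqrt\epsilon\,sp\}.$$

- **Step 2.** Grow a tree of depth $J$ with root $u$. At a node $m$, let $L\subset N$ index the $\lceil\eta p\rceil$ smallest values of $|m_j|$, $j\in N$. Let $D$ be diagonal, with entries $1$ on $N\setminus L$, $2$ on $L$, and $8/\eta$ on $N^c$. Put $a_0=v_L/\sqrt p$, and let $a_1,\ldots,a_K$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $D$ on $\ker X$. The children of $m$ are the Euclidean projections onto $\mathcal F$ of the points
$$m\pm\omega s\sqrt p\,a_i,\qquad i=0,\ldots,K.$$

- **Step 3.** Solve (2) at every node $m$.

- **Step 4.** Among $u$ and the solutions from Step 3, return a vector $\hat w$ with the smallest value of $\sigma_q$.

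The algorithm does not use $k_1$, the sparsity of $w$, or the noise level. It solves a bounded number of linear programs, convex quadratic programs and symmetric eigenvalue problems, each of dimension $O(p)$. It is in this sense that it runs in polynomial time. As is usual for (1), we treat these subproblems as solved exactly.

Eigenvectors of data-weighted matrices are familiar from phase retrieval (Netrapalli et al., 2013) and robust regression (Diakonikolas et al., 2019). Step 3 uses the known benefit of an approximately correct support (Vaswani and Lu, 2010; Khajehnejad et al., 2010). The new point is that Step 2 supplies such a support for all relevant coefficient vectors at once.

### 3.3 Recovery Properties

**Theorem 2** *For every $\delta\in(0,1)$, the parameters $\eta,\epsilon,\omega,K,J$ can be chosen, depending only on $\delta$, so that the following holds w.o.p. Let $k=k_1(X)+\lfloor\epsilon p\rfloor$. For all $w\in\mathbf R^p$ and all $e\in\mathbf R^n$, the output for $y=Xw+e$ satisfies*

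$$\|\hat w-w\|_2\le \frac{C}{\sqrt p}\,\big\{\sigma_k(w)+\|e\|_2\big\}.$$

*In particular, every vector with at most $k_1(X)+\epsilon p$ nonzero coefficients is recovered exactly from $y=Xw$.*

Both $w$ and $e$ may depend on $X$, and exact recovery needs no condition on the sizes of the nonzero coefficients. In the noisy case, suppose that $w$ is $k$-sparse and that its nonzero coefficients exceed $2C\|e\|_2/\sqrt p$ in absolute value. Then thresholding $\hat w$ at half this level selects the correct model.

The idea of the proof is as follows. Let $m$ be a node that is not yet close to $w$, and scale its error $r=m-w$ so that $\|r\|_2=\sqrt p$. Duality shows that $r$ is nearly supported on $N$. Theorem 1(a) shows that $\|m_L\|_1=O(\eta^2p)$. If $\|w_L\|_1$ is much larger than this, then $a_0$ is correlated with $r$. Otherwise Theorem 1(b) shows that $L$ carries a fraction $O(\eta^{8/7})$ of $\|r\|_2^2$, which is much less than its share $\eta$ of the coordinates. Then $r^TDr/p$ lies below all but a bounded number of the eigenvalues of $D$ on $\ker X$, and one of $a_1,\ldots,a_K$ is correlated with $r$.

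## 4 An Explicit Gain for Nearly Square Designs

The constant $\epsilon$ in Theorem 2 is small. When $\delta$ is close to one, every null vector has nearly Gaussian coordinates, and other search directions give an explicit gain. Let $Z\sim N(0,1)$, and define $\tau_*$ and $\rho_*$ by

$$E\{(1+Z^2)I(|Z|\le\tau_*)\}=1,\qquad \rho_*=P(|Z|>\tau_*)\approx0.2615.$$

The second procedure starts from the solution of $Xx=y$ with the smallest $L_2$ norm and proceeds in rounds. It stops as soon as $Xx=y$ has a solution supported on the $q$ largest coordinates of the current point, and it returns that solution.

In a round with current point $m_0$, put $s=\sigma_q(m_0)/p$ and grow a tree of depth $J$ from $m_0$. Let $b$ range over a geometric grid of ratio $1+\xi$ covering $[s/2,s/c_0]$, where $c_0$ is the constant in Lemma 1. For each node $m$ and each $b$, put $x=m/b$ and use the following directions $a$:

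- the vector with coordinates $x_j/\{(1+x_j^2)\sqrt p\}$;
- orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mathrm{diag}\{1-\xi x_j^2/(1+x_j^2)\}$ on $\ker X$.

The children of $m$ are the projections of $m\pm\omega s\sqrt p\,a$ onto the solution set of $Xx=y$. A node with the smallest $\sigma_q$ becomes the next current point.

**Theorem 3** *For each $\rho<\rho_*$ there is a $\delta_0<1$ with the following property. If $\delta\in(\delta_0,1)$, then $\xi,\omega,K,J$ can be chosen, depending only on $\rho$ and $\delta$, so that w.o.p. the second procedure recovers every nonzero $w$ with at most $\rho p$ nonzero coefficients from $y=Xw$. It uses at most $C\log(2\|w\|_2/w_{\min})$ rounds, where $w_{\min}$ is the smallest nonzero $|w_j|$.*

By comparison, Lemma 1 shows that $k_1\le0.24n$ w.o.p. for every $\delta$.

## 5 Application

Consider regression with $p$ observations and $d=p-n$ predictors. The design $G$ is a $p\times d$ standard Gaussian matrix, and the response is $G\theta+w$. Here $w$ is a sparse vector of gross errors, which may be chosen after seeing $G$.

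Least absolute deviation regression (LADR) solves (1) over the affine set $w+\mathrm{range}(G)$. Dwork et al. (2007) showed that the fraction of errors which it always corrects tends to about $0.239$ as $d/p\to0$; see also Karmalkar and Price (2019). Sum-of-squares methods tolerate more errors, but their guarantees use a sample size that is a higher power of $d$ (Karmalkar et al., 2019).

Both of our procedures depend on the data only through the affine set $\{x:Xx=y\}$. Moreover, $\mathrm{range}(G)$ and $\ker X$ have the same distribution. Hence the noiseless conclusions of Theorems 2 and 3 apply, and recovering $w$ determines $\theta$.

**Corollary 1** *Suppose that $d/p\to1-\delta\in(0,1)$ and that the uncorrupted responses are noiseless. W.o.p., the first procedure corrects every pattern of at most $k_1+\epsilon p$ gross errors, where $k_1$ is the largest number that LADR always corrects. If $1-\delta$ is below an absolute constant, then w.o.p. the second procedure corrects every pattern of at most $0.26p$ gross errors, while $k_1\le0.24p$.*

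## 6 Discussion

We have shown that, for independent Gaussian designs of any limiting aspect ratio in $(0,1)$, the strong threshold of the $L_1$ penalty is not a barrier to efficient computation. One DCA step for the combined penalty crosses it, provided that the starting point is suitably chosen.

The results are theoretical. The gain $\epsilon$ from the proof is very small, and the search trees are very large, although their sizes do not grow with $p$. We do not claim that $\rho_*$ is optimal. Proposition 1 concerns a single step, and it remains open whether many DCA steps from the $L_1$ solution raise the strong threshold. It would also be useful to determine the largest strong threshold attainable in polynomial time, and to treat correlated designs.

## Appendix

Throughout, $p$ is sufficiently large, and $\|\cdot\|$ denotes the Euclidean or operator norm. We use three standard results.

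**(G1)** If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $Ee^{x(F-EF)}\le e^{x^2\Lambda^2/2}$ for all real $x$. Hence each of $\pm(F-EF)$ is at least $x>0$ with probability at most $e^{-x^2/(2\Lambda^2)}$ (Boucheron et al., 2013).

**(G2)** If $A$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then $E\|A\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt b+x$ of $\sqrt a$ (Davidson and Szarek, 2001).

**(G3)** If $T$ is a closed set of unit vectors in $\mathbf R^p$ and $z\sim N(0,I_p)$, then $E\min_{g\in T}\|Xg\|\ge\sqrt{n-1}-E\max_{g\in T}z^Tg$ (Gordon, 1988).

We also use the following consequence of the triangle inequality. For all vectors $w,g$ and every index set $T$,

$$\|w+g\|_1-\|w\|_1\ge\|g_{T^c}\|_1-\|g_T\|_1-2\|w_{T^c}\|_1. \tag{3}$$

**Proof of Proposition 1:** There is a set $S$ of size $k_1+1$ such that $\|h_{S^c}\|_1\le\|h_S\|_1$ for some nonzero null vector $h$. Choose $h$ to minimize $\kappa=\|h_{S^c}\|_1/\|h_S\|_1$, so that $\kappa\le1$. Put $w=h_S$ and $u=-h_{S^c}$. Then $Xu=Xw$, and for every null vector $g$,

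$$\|w-g\|_1=\|h_S-g_S\|_1+\|g_{S^c}\|_1\ge\kappa\|h_S-g_S\|_1+\kappa\|g_S\|_1\ge\kappa\|h_S\|_1=\|u\|_1 .$$

Thus $u$ solves (1). Since $u$ vanishes on $S$, the weighted norm of $w$ is $a(0)\|w\|_1$. The weighted norm of $u$ is at most $a(0)\|u\|_1\le a(0)\|w\|_1$. ∎

The first lemma collects routine facts. Part (b) is a form of the theorem of Kashin (1977).

**Lemma 1** *There is a $c_0=c_0(\delta)\in(0,1)$ such that, w.o.p.,*

*(a) the $n$ singular values of $X$ lie in $[c_0\sqrt p,3\sqrt p]$;*

*(b) $\sigma_{2q}(h)\ge c_0\sqrt p\,\|h\|$ for all $h\in\ker X$;*

*(c) $c_0^2p/5\le k_1\le0.24n$.*

*In addition, for each $\zeta\in(0,1-\delta)$ there is a $\kappa>0$ such that, w.o.p.,*

*(d) every $v$ in the row space of $X$ with $\|v\|_\infty\le1$ has fewer than $n+\lceil\zeta p\rceil$ coordinates with $|v_j|\ge1-\kappa$.*

**Proof:** Part (a) follows from (G2).

For (b), let $\ell=\lceil n/5\rceil$, and let $X_I$ consist of $2q+\ell\le0.8n+1$ fixed columns. Suppose that $\|X\|\le3\sqrt p$ and that $X_I$ has a singular value below $b\sqrt p$, where $0<b<1$. Then some point $\theta$ of a fixed $b$-net of the sphere satisfies $\|X_I\theta\|\le4b\sqrt p$. For each $\theta$ this has probability at most $(Cb)^n$. The union bound $2^p(3/b)^{0.8n+1}(Cb)^n$ is exponentially small for a small $b=b(\delta)$.

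Now let $h\in\ker X$, and let $I$ index its $2q+\ell$ largest coordinates. Then $b\|h_I\|\le3\|h_{I^c}\|$ and
$$\|h_{I^c}\|^2\le h^*_{2q+\ell}\,\sigma_{2q}(h)\le\sigma_{2q}(h)^2/\ell .$$
This gives (b).

By (b), $\|h_S\|_1\le c_0^{-1}\sqrt{|S|/p}\,\|h\|_1$ on $\ker X$, which gives the lower bound in (c). For the upper bound, consider the null vector supported on the first $n+1$ coordinates. Its direction is that of a standard Gaussian vector. We have $P(|Z|>1.176)<0.24$ and
$$E\{|Z|I(|Z|>1.176)\}/E|Z|=e^{-1.176^2/2}>1/2 .$$
So, w.o.p., fewer than $0.24n$ coordinates carry more than half of its $L_1$ norm.

For (d), let $a=\lceil\zeta p\rceil$. Fix a set $I$ of size $n+a$ and a sign vector on $I$. The row space of $X_I$ is a uniformly distributed $n$-dimensional subspace of $\mathbf R^{n+a}$. The squared distance from the normalized sign vector to this subspace has the Beta$(a/2,n/2)$ distribution, so the distance is at most $x$ with probability at most $2^px^a$. Failure of (d) requires a distance of at most $\kappa$ for one of at most $3^p$ signed sets. This has probability at most $6^p\kappa^{\zeta p}$, which is exponentially small for small $\kappa$. ∎

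On the event in Lemma 1, a null vector $h$ satisfies $h_i^*\ge c_0\|h\|/\sqrt p$ for $i\le k_1$, and $h_i^*\le\|h\|/\sqrt{k_1}$ for $i>k_1$. Since $\Phi_i-\Phi_{i-1}=2h_i^*$ and $\Phi_{k_1}(h)\le0$, we obtain

$$\Phi_i(h)\le-2c_0(k_1-i)\|h\|/\sqrt p\qquad(i\le k_1), \tag{4}$$

$$\Phi_i(h)\le\Phi_{k_1}(h)+C(i-k_1)\|h\|/\sqrt p\le C(i-k_1)\|h\|/\sqrt p\qquad(i\ge k_1). \tag{5}$$

In Lemma 2 and the proof of Theorem 1, $G$ is a $p\times d$ standard Gaussian matrix with $d=p-n$, the vector $z\sim N(0,I_d)$ is independent of $G$, and $\theta$ denotes a unit vector in $\mathbf R^d$. We fix a nonrandom integer $k\in[c_0^2p/5,\,0.24n]$ and write $\Phi=\Phi_k$ and $M=\max_\theta\Phi(G\theta)$. As functions of $G$, both $\Phi(G\theta)$ and $M$ are $\sqrt p$-Lipschitz in the Frobenius norm. All bounds are uniform in $k$.

**Lemma 2** *For $0\le x\le\sqrt p$,*
$$E\max_\theta\{\Phi(G\theta)+x\,z^T\theta\}\le EM+C(x^2+1).$$

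**Proof:** The left side is convex and even in $x$, hence nondecreasing for $x\ge0$. It therefore suffices to take $x^2=\ell$, an integer in $[1,p]$.

Append $\ell$ independent Gaussian rows to $G$ to form $G'$, and write their sum as $\sqrt\ell\,z^T$. Including the new rows in the set $S$ in the definition of $\Phi_{k+\ell}$ gives
$$\Phi_{k+\ell}(G'\theta)\ge\Phi(G\theta)+\sqrt\ell\,z^T\theta .$$
So the left side of the lemma is at most $EM'$, where $M'=\max_\theta\Phi_{k+\ell}(G'\theta)$.

Let $h'=G'\theta'$ attain $M'$. Delete $\ell$ rows of $G'$ chosen uniformly at random, and let $h$ be what remains of $h'$. The remaining matrix is distributed as $G$, so $EM\ge E\Phi(h)$. Moreover,
$$E\|h\|_1\ge(1-\ell/p)E\|h'\|_1,\qquad \sigma_k(h)\le\sigma_k(h')\le\sigma_{k+\ell}(h')+\ell\|h'\|_1/k .$$
Thus $EM\ge EM'-(\ell/p+2\ell/k)E\|h'\|_1$. Finally, $E\|h'\|_1\le\sqrt{2p}\,E\|G'\|\le Cp$. ∎

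**Proof of Theorem 1:** The statement depends only on $\ker X$, as do Lemma 1(b) and (c). We may therefore replace $\ker X$ by $\mathrm{range}(G)$. By (G2) and Lemma 1(b), w.o.p.,

$$c\sqrt p\le\|G\theta\|\le3\sqrt p\quad\text{and}\quad\sigma_k(G\theta)\ge cp\qquad\text{for all }\theta. \tag{6}$$

If $k=k_1$, then $M<0$. An $\epsilon$-critical vector then has the form $h=\sqrt p\,G\theta_0/\|G\theta_0\|$ with

$$\Phi(G\theta_0)\ge M-3\epsilon p. \tag{7}$$

By Lemma 1(c) and a union bound over $k$, it suffices to prove (a) and (b), for each fixed $k$, for all $\theta_0$ satisfying (7).

*Part (b).* Let $\lambda=\eta^{2/7}$ and $\alpha=\lambda^5$. For a unit vector $a\in\mathbf R^p$ with at most $\alpha p$ nonzero coordinates, put
$$Y_a=\max_\theta\{\Phi(G\theta)+\lambda\sqrt p\,a^TG\theta\}.$$
The matrix $\tilde G=G+a(z-G^Ta)^T$ is standard Gaussian and independent of $G^Ta$. Also
$$|\Phi(G\theta)-\Phi(\tilde G\theta)|\le\|a\|_1\|z-G^Ta\|,$$
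and the right side has mean at most $\sqrt{2\alpha}\,p$. Lemma 2 now gives $EY_a\le EM+C\lambda^2p$.

Let $a$ range over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\alpha p\rfloor$. There are at most $(5e/\alpha)^{\alpha p}\le\exp(C\lambda^4p)$ such points. Each $Y_a$ is $2\sqrt p$-Lipschitz in $G$. By (G1), w.o.p., $Y_a\le M+C\lambda^2p$ for all of them.

If $\epsilon\le\lambda^2$, then (7) gives $a^TG\theta_0\le C\lambda\sqrt p$ for all these $a$. By (6), any $\alpha p$ coordinates of $h$ therefore have a sum of squares at most $C\lambda^2p$.

Now suppose that $\|h_I\|_1\le\eta p$. At most $\eta^{10/7}p=\alpha p$ coordinates of $h_I$ exceed $\eta^{-3/7}$ in absolute value, and they contribute at most $C\eta^{4/7}p$ to $\|h_I\|^2$. The others contribute at most $\eta^{-3/7}\eta p$. This proves (b).

*Part (a).* Fix $t\in(0,1/2)$. Let $g:\mathbf R\to[0,1]$ be $(2/t)$-Lipschitz, equal to 1 when $t\le|x|\le2t$, and equal to 0 unless $t/2<|x|<3t$. Put $\Gamma(h)=\sum_jg(h_j)$. We will show that $\Gamma(G\theta_0)\ge ctp$.

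Let $R=t^{-3}\sqrt p$ and $\beta=t^{-8}$, and let $\Theta$ be a finite, ordered $(1/p)$-net of the unit sphere. Define

$$H(G,z)=\max\big\{\beta\Phi(G\theta)+Rz^T\theta-R^2/2:\ \theta\in\Theta,\ \|z-R\theta\|\le2\sqrt p\big\},$$

where $\max\emptyset=-\infty$, and let $\hat\theta(G,z)$ be the first maximizer. Whenever $\|z-R\theta\|\le2\sqrt p$, we have

$$|\Gamma(Gz/R)-\Gamma(G\theta)|\le4t^2\sqrt p\,\|G\|. \tag{8}$$

Put
$$\Psi(G)=\log E_z\exp\{H(G,z)-\Gamma(Gz/R)\}.$$
Given $G$, draw $\hat z$ from the density $\exp\{H(G,z)-\Gamma(Gz/R)-\Psi(G)\}$ relative to $N(0,I_d)$. Let $\hat h=G\hat\theta(G,\hat z)$, and let $\pi_\theta(G)$ be the conditional probability that $\hat\theta(G,\hat z)=\theta$.

We first prove a monotonicity property of $\pi_\theta$. Fix $\theta\in\Theta$ and an index $j$. Let $\tau_j$ be the $k$th largest of the values $|(G\theta)_i|$, $i\ne j$. Suppose that $0\le\Delta\le|(G\theta)_j|\le\tau_j$, and form $G'$ by subtracting $\Delta\,\mathrm{sign}\{(G\theta)_j\}\theta^T$ from row $j$ of $G$. Then
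$$\Phi(G'\theta)=\Phi(G\theta)+\Delta,\qquad \Phi(G'\theta')\le\Phi(G\theta')+\Delta\quad\text{for all }\theta'\in\Theta .$$
Thus $H(G',z)\le H(G,z)+\beta\Delta$ for all $z$. If $\hat\theta(G,z)=\theta$, then equality holds and $\hat\theta(G',z)=\theta$. Since only one row has changed, $\Gamma(Gz/R)$ changes by at most 1. Consequently $\Psi(G')\le\Psi(G)+\beta\Delta+1$ and

$$\pi_\theta(G')\ge e^{-2}\pi_\theta(G). \tag{9}$$

Next, condition on the other rows and on the component of row $j$ orthogonal to $\theta$. Then $\tau_j$ is fixed, $(G\theta)_j$ has the standard normal density $\phi$, and $\pi_\theta$ is a function $\psi$ of $(G\theta)_j$. If $\tau_j\ge2t$, then (9) and the identity $\int_0^\infty x\phi(x)dx=\phi(0)$ give

$$\int_t^{2t}\psi\phi\ \ge\ e^{-2}t\phi(2t)\sup_{2t\le x\le\tau_j}\psi(x)\ \ge\ e^{-3}t\int_{2t}^{\tau_j}x\psi(x)\phi(x)\,dx .$$

The same bound holds on the negative axis. We take expectations and sum over $\theta$ and $j$. Each of the $p-k$ smallest coordinates of $G\theta$ satisfies $|(G\theta)_j|\le\tau_j$, so

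$$E\Gamma(\hat h)\ge e^{-3}t\{E\sigma_k(\hat h)-2tp\}.$$

By (6) and (8), it follows that

$$E\Gamma(G\hat z/R)\ge ctp-Ct^2p. \tag{10}$$

We now bound $\Psi$ from above. Jensen's inequality gives
$$\log E_ze^{H}-\Psi=\log E\{e^{\Gamma(G\hat z/R)}\mid G\}\ge E\{\Gamma(G\hat z/R)\mid G\}.$$
The function $z\mapsto\max_\theta\{\beta\Phi(G\theta)+Rz^T\theta\}$ is $R$-Lipschitz, so (G1) gives
$$\log E_ze^H\le E_z\max_\theta\{\beta\Phi(G\theta)+Rz^T\theta\}.$$
Applying Lemma 2 with $x=R/\beta$, together with (10), yields
$$E\Psi\le\beta EM-ctp+Ct^2p+C\beta .$$
Since $\|z/R\|\le2$ wherever $H$ is finite, $\Psi$ is $(\beta+4/t)\sqrt p$-Lipschitz in $G$. By (G1), w.o.p.,

$$\Psi\le\beta M-ctp+Ct^2p. \tag{11}$$

Finally, let $\theta_0$ satisfy (7) with $\epsilon\le t^{10}$, and choose $\theta\in\Theta$ within $1/p$ of $\theta_0$. Under (6), replacing $\theta_0$ by $\theta$ changes $\Phi$ by at most 3 and $\Gamma$ by at most $6/t$. Note that
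$$E_z\{e^{Rz^T\theta-R^2/2}I(\|z-R\theta\|\le2\sqrt p)\}=P(\|z\|\le2\sqrt p)\ge3/4 .$$
Restricting the integral that defines $\Psi$ to this ball, and using (7) and (8), we obtain
$$\Psi\ge\beta M-\Gamma(G\theta_0)-Ct^2p .$$
Comparison with (11) gives $\Gamma(G\theta_0)\ge c_2tp$ for all $t\le t_0$, where $c_2\le1$ and $t_0$ depend only on $\delta$.

Take $t=6\eta/c_2$. Then at least $6\eta p$ coordinates of $G\theta_0$ have absolute value in $(t/2,3t)$. By (6), $h$ is $G\theta_0$ times a factor in $[1/3,C]$. This proves (a). ∎

**Lemma 3** *For each $\zeta\in(0,\delta)$ and $W\ge1$ there is an integer $K$ such that the following holds w.o.p. Let $D$ be any positive diagonal matrix with condition number at most $W$, and let $\lambda>0$ satisfy $\lambda\,\mathrm{tr}(D^{-1})\le n-\zeta p$. Then fewer than $K$ eigenvalues of $D$ on $\ker X$ are at most $\lambda$.*

**Proof:** Rescale $D$ and $\lambda$ so that the entries of $D$ lie in $[1,W]$. Round these entries down to powers of $1+\zeta/2$ to get $\tilde D$. There are at most $A^p$ possible matrices $\tilde D$, where $A$ depends only on $\zeta$ and $W$. We have $\lambda\le\tilde\lambda:=(n-\zeta p/2)/\mathrm{tr}(\tilde D^{-1})$. If the conclusion fails, then $\ker X$ contains $K$ orthonormal vectors from
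$$T=\{g:\|g\|=1,\ g^T\tilde Dg\le\tilde\lambda\}.$$

Fix $\tilde D$ such that $T$ contains $K$ orthonormal vectors. By the Cauchy–Schwarz inequality,
$$E\max_{g\in T}z^Tg\le\{\tilde\lambda\,\mathrm{tr}(\tilde D^{-1})\}^{1/2}=\sqrt{n-\zeta p/2}.$$
Hence (G3) gives $E\min_{g\in T}\|Xg\|\ge\zeta\sqrt p/5$.

Let $F(X)$ be the minimum of $\|XU\|_F$ over all matrices $U$ with $K$ orthonormal columns in $T$. Then $F$ is 1-Lipschitz and $EF\ge\zeta\sqrt{Kp}/5$. By (G1), $P(F=0)\le\exp(-K\zeta^2p/50)$. A union bound completes the proof when $K\ge50(1+\log A)/\zeta^2$. ∎

**Lemma 4** *For each sufficiently small $\eta$ there are $K$ and $\epsilon_1>0$ such that the following holds w.o.p. Let $k_1\le k\le k_1+\epsilon_1p$, let $y=Xw=Xm$ with $r=m-w\ne0$, and let $u,v$ be as in Step 1. Suppose that*
$$\max\{\|m\|_1-\|u\|_1,\ \|w\|_1-\|u\|_1,\ \sigma_k(w)\}\le\epsilon_1\sqrt p\,\|r\| .$$
*Then one of the directions $a_0,\ldots,a_K$ at $m$ satisfies $|a_i^Tr|\ge c_*\|r\|$, where $c_*=\min\{\eta^2,(2K)^{-1/2}\}$.*

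**Proof:** Take $\kappa$ from Lemma 1(d) with $\zeta=\eta/8$, and take $K$ from Lemma 3 with $\zeta=\eta/10$ and $W=8/\eta$. The constant $\epsilon_1$ is chosen last and is small in terms of $\eta$. Rescale so that $\|r\|=\sqrt p$, and let $S$ index the $k$ largest coordinates of $w$.

Since $\|m\|_1\le\|w\|_1+\epsilon_1p$, inequality (3) gives

$$\|r_S\|_1-\|r_{S^c}\|_1\ge-3\epsilon_1p. \tag{12}$$

By (5), $r$ is $C\epsilon_1$-critical. We may therefore apply Theorem 1 to $r$ at any finite number of levels fixed before $\epsilon_1$.

For $x=m$ and for $x=w$, we have $v^Tx=v^Tu$, and so

$$\sum_j(|x_j|-v_jx_j)=\|x\|_1-\|u\|_1\le\epsilon_1p. \tag{13}$$

Every term is nonnegative, and by Lemma 1(d) the terms with $j\notin N$ are at least $\kappa|x_j|$. Hence

$$\|r_{N^c}\|_1\le2\epsilon_1p/\kappa\le\eta^4p. \tag{14}$$

Let $B=\{j\in S:|r_j|\le C_1\eta\}$, where we assume $C_1\eta\le c_0/2$. If $|B|\ge\epsilon_1p$, then $|S\setminus B|\le k_1$, and (12) and (4) give
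$$-3\epsilon_1p-c_0|B|\le\Phi_{k-|B|}(r)\le-2c_0(|B|-\epsilon_1p).$$
In every case, therefore, $|B|\le C\epsilon_1p$.

By Theorem 1(a), at least $2\eta p$ indices satisfy $\eta\le|r_j|\le C_1\eta$. At most $\eta^3p$ of them lie outside $N$, by (14). At most $C\epsilon_1p$ lie in $S$, and at most $\epsilon_1p/\eta$ lie outside $S$ and have $|w_j|>\eta$. At least $\lceil\eta p\rceil$ indices remain. They lie in $N$ and have $|m_j|\le(C_1+1)\eta$. By the definition of $L$, it follows that $\|m_L\|_1\le C\eta^2p$. There are now two cases.

- *Case 1* ($\|w_L\|_1\ge\|m_L\|_1+2\eta^2p$). By (13),
$$-v_L^Tr\ge\|w_L\|_1-\epsilon_1p-\|m_L\|_1\ge\eta^2p .$$
Thus $|a_0^Tr|\ge\eta^2\|r\|$.

- *Case 2* ($\|w_L\|_1<\|m_L\|_1+2\eta^2p$). Here $\|r_L\|_1\le C\eta^2p$. Theorem 1(b), at the levels $C\eta^2$ and $\eta^4$, gives $\|r_L\|^2\le C\eta^{8/7}p$ and $\|r_{N^c}\|^2\le C\eta^{16/7}p$. For small $\eta$,
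$$r^TDr/\|r\|^2\le1+C\eta^{8/7}+C\eta^{9/7}\le1+\eta/16 .$$
On the other hand, $\mathrm{tr}(D^{-1})\le|N|-|L|/2+\eta p/8\le n-\eta p/4+1$. Hence $(1+\eta/8)\,\mathrm{tr}(D^{-1})\le n-\eta p/10$. By Lemma 3, all eigenvalues of $D$ on $\ker X$ after the first $K$ exceed $1+\eta/8$. Every eigenvalue is at least 1. Therefore $\sum_{i=1}^K(a_i^Tr)^2\ge\|r\|^2/2$, and one of these terms is at least $\|r\|^2/(2K)$. ∎

**Proof of Theorem 2:** Choose $\eta$ small enough for Lemma 4 and for the inequalities below, which involve only $\delta$. Take $K$, $\epsilon_1$ and $c_*$ from that lemma, and set $\omega=\eta c_*$ and $J=\lceil4/(c_0\omega)^2\rceil$. Finally choose $\epsilon$ sufficiently small, with $\sqrt\epsilon\le\eta\epsilon_1$. We work on the events in Lemmas 1 and 4, where $k\le q$.

First let $e=0$. We claim that some candidate $x$ in Step 4 has $\sigma_q(x)\le C\sigma_k(w)$. This suffices, since $\hat w-w\in\ker X$ and Lemma 1(b) then gives
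$$c_0\sqrt p\,\|\hat w-w\|\le\sigma_{2q}(\hat w-w)\le\sigma_q(\hat w)+\sigma_q(w)\le C\sigma_k(w).$$
If $\sigma_k(w)\ge\epsilon sp$, the candidate $u$ proves the claim. So assume $\sigma_k(w)<\epsilon sp$.

Put $h=u-w$, and let $S$ index the $k$ largest coordinates of $w$. We have $\|h\|_1\ge\sigma_q(u)-\sigma_q(w)\ge sp/2$ and $\sigma_{2q}(h)\le2sp$. Hence

$$s\sqrt p/2\le\|h\|\le2s\sqrt p/c_0. \tag{15}$$

By (3), (5) and (15), $\|w\|_1-\|u\|_1\le\Phi_k(h)+2\sigma_k(w)\le C\epsilon sp$. Thus $w\in\mathcal F$.

Lemma 4 applies at every node $m$ with $\|m-w\|\ge\eta s\sqrt p$, and it gives a direction with $|a_i^T(m-w)|\ge\omega s\sqrt p$. Now $\|a_i\|\le1$, and projection onto the convex set $\mathcal F$ does not increase the distance to $w$. So one child $m'$ satisfies
$$\|m'-w\|^2\le\|m-w\|^2-\omega^2s^2p .$$
By (15) and the choice of $J$, the tree contains a node $m$ with $\|m-w\|<\eta s\sqrt p$. Fix this node.

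We next show that its set $Q$ contains most of $S$. Let $i=k_1-\lceil\eta p\rceil$, and let $T\subset S$ index the $i$ largest coordinates of $w$. Since $\|u\|_1\le\|w\|_1$, inequalities (3), (4) and (15) give
$$2\sigma_i(w)\ge-\Phi_i(h)\ge c_0\eta sp .$$
Also $k-i\le2\eta p$, so $\sigma_i(w)\le2\eta p\,w_i^*+\epsilon sp$. For $\epsilon\le c_0\eta/10$, we get $w_i^*\ge3b$, where $b=c_0s/15$.

The set $B=\{j:|m_j-w_j|\ge b\}$ has at most $225\eta^2p/c_0^2\le\eta p$ elements. At most $\sigma_k(w)/b\le\eta p$ indices outside $S$ have $|w_j|>b$. Hence at most $k+2\eta p\le q$ indices have $|m_j|>2b$, and all of them belong to $Q$. They include $T\setminus B$. Therefore $|S\setminus Q|\le3\eta p$.

Let $w+g$ solve (2) at $m$. We compare it with the feasible point $w$ and apply (3) to each of the two norms in (2). By (5) and Lemma 1(b),

$$\begin{aligned}0&\ge-\Phi_k(g)+\|g_{Q^c}\|_1-2\|g_{S\setminus Q}\|_1-4\sigma_k(w)\\&\ge\big(c_0-C\epsilon-2\sqrt{3\eta}\big)\sqrt p\,\|g\|-4\sigma_k(w).\end{aligned}$$

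For small $\eta$ and $\epsilon$, this yields $\|g\|_1\le\sqrt p\,\|g\|\le8\sigma_k(w)/c_0$. Thus $\sigma_q(w+g)\le C\sigma_k(w)$, which proves the claim.

For general $e$, Lemma 1(a) gives a vector $e'$ with $Xe'=e$ and $\|e'\|\le\|e\|/(c_0\sqrt p)$. Apply the noiseless bound to $w+e'$, and note that $\sigma_k(w+e')\le\sigma_k(w)+\|e\|/c_0$. ∎

**Proof of Theorem 3:** We may assume $\rho\ge1/4$. Define $\tau$ by $P(|Z|>\tau)=\rho$, and put
$$\mu=E\{(1+Z^2)I(|Z|\le\tau)\}-1 .$$
Then $0<\mu<0.1$. Set $\xi=\mu/24$. We take $\delta_0$ large enough that $\rho p\le q$ and $\delta_0\ge1-\mu^2/300$.

We first bound the coordinates of null vectors uniformly. Represent $\ker X$ as $\mathrm{range}(G)$, and let $\psi(x)=\min(x^2,\tau^2)$. The symmetrization and contraction inequalities (Boucheron et al., 2013) give
$$E\max_\theta\sum_j\big[E\psi(Z)-\psi\{(G\theta)_j\}\big]\le4\tau\sqrt{pd}.$$
By (G1), the maximum is at most $5\tau\sqrt{pd}$ w.o.p. By (G2), $\|G\|\le\sqrt p+2\sqrt d$ w.o.p. Also $\psi(ax)\ge\min(a^2,1)\psi(x)$. So, if $\delta_0$ is close enough to one, then w.o.p. every null vector with $\|r\|\ge\sqrt p$ has $\sum_j\psi(r_j)\ge\{E\psi(Z)-\mu/4\}p$. For every set $S$ with $|S|\le\rho p$, it follows that

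$$\sum_{j\notin S}(1+r_j^2)\ge\sum_j\{1+\psi(r_j)\}-\rho p(1+\tau^2)\ge(1+3\mu/4)p. \tag{16}$$

Now consider a round. Since $w$ is $q$-sparse, Lemma 1(b) gives $\|m_0-w\|\le s\sqrt p/c_0$. Let $m$ be a node whose error $r=m-w$ satisfies $s/2\le\|r\|/\sqrt p\le s/c_0$. Choose $b$ in the grid with $1\le\|r\|/(b\sqrt p)\le1+\xi$, and rescale so that $b=1$.

Put $f_j=m_j/(1+m_j^2)$, $d_j=m_j^2/(1+m_j^2)$ and $\bar d=\sum_jd_j/p$. Outside the support $S$ of $w$, we have $m_j=r_j$. As in the proof of Cantelli's inequality,

$$p+2f^Tr+\sum_jd_j(r_j^2-1)=\sum_j\frac{(1+m_jr_j)^2}{1+m_j^2}\ge\sum_{j\notin S}(1+r_j^2).$$

By (16), either $f^Tr\ge\mu p/8$ or $\sum_jd_jr_j^2\ge(\bar d+\mu/2)p$. In the first case, the direction $a=f/\sqrt p$ has norm at most one and satisfies $a^Tr\ge\mu\|r\|/9$.

In the second case, $\sum_jd_jr_j^2/\|r\|^2\ge\bar d+\mu/3$. Let $D=\mathrm{diag}(1-\xi d_j)$ and $\lambda=1-\xi(\bar d+\mu/6)$. Then $r^TDr/\|r\|^2\le\lambda-\xi\mu/6$, while
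$$\lambda\,\mathrm{tr}(D^{-1})\le\lambda(1+\xi\bar d+2\xi^2)p\le(1-\mu^2/288)p .$$
Since $\delta>1-\mu^2/300$, Lemma 3 applies with $W=2$ and a fixed $\zeta>0$. It provides the value of $K$. All eigenvalues of $D$ on $\ker X$ are at least $\lambda-\xi$, and those after the first $K$ exceed $\lambda$. Hence the first $K$ eigenvectors carry at least a fraction $\mu/6$ of $\|r\|^2$.

In both cases, some direction satisfies $|a^Tr|\ge c_*\|r\|$, where now $c_*=\min\{\mu/9,\sqrt{\mu/(6K)}\}$. Take $\omega=c_*/2$ and $J=\lceil(c_0\omega)^{-2}\rceil$. As in the proof of Theorem 2, the squared error decreases by at least $\omega^2s^2p$ per level along some path, until a node with $\|m-w\|\le s\sqrt p/2$ is reached. That node has $\sigma_q(m)\le\|m-w\|_1\le sp/2$. Thus each round reduces $\sigma_q$ by at least one half.

The initial error is at most $\|w\|$. By Lemma 1(b), the error after $t$ rounds is therefore at most $2^{-t}\|w\|/c_0$. Once this is below $w_{\min}/2$, the $q$ largest coordinates contain $S$ and the procedure stops. Whenever it stops, it returns a $q$-sparse solution of $Xx=y$, which equals $w$ by Lemma 1(b). ∎
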